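# Learning the best convex objective for high-dimensional regression with Gaussian inputs and arbitrary independent noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Which objective should a regression learner minimize when nothing is known about the noise? We answer this for convex objectives in the linear model with $n$ centred Gaussian inputs and independent i.i.d. noise, when the dimension $d<n$ exceeds a fixed power of $\log n$. The noise law is arbitrary: it needs no density, symmetry or moments, and it may change with $n$.

We first prove that a single scalar equation ties the error of a fit to its score vector. The equation holds up to a small relative error, simultaneously for all non-degenerate, permutation-invariant convex functions of the residuals. It identifies the smallest error that any such objective attains, even one chosen in hindsight. We then give an algorithm, solving one linear program per step, that reaches this error at a geometric rate without knowing the noise law or the input covariance. The cost of learning the objective is an arbitrarily small fraction of the sample, uniformly over all noise laws.

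## 1 Introduction

A regression method usually begins with the choice of a function of the residuals to minimize. Ordinary least squares (OLS) suits Gaussian noise. Least absolute deviations (LAD) tolerates heavy tails but can waste much of the sample. Many "balanced" objectives lie between the two, and choosing well among them appears to require knowing the noise law.

Holland and Ikeda [10] sought one routine that does well without such knowledge. They tested their proposal on a linear model with Gaussian inputs and 27 families of independent noise, including a setting in which the dimension grows in proportion to the sample size. They ended by asking for which distributions a balanced method is more profitable than OLS or LAD.

Behind this lie two more basic questions. For a given noise law, sample size and dimension, how accurate is the best objective? And can one routine match it for every law? We answer both for convex objectives, in the model of those simulations, when $d$ is at least polylogarithmic in $n$. The upper and lower bounds differ by a factor $1+O(\varepsilon)$ in the sample size, with constants that do not depend on the noise law.

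Section 2 reviews earlier work and lists our contributions. Section 3 derives the algorithm, section 4 states the guarantees, and section 5 returns to OLS and LAD. Proofs are in the appendices.

## 2 Background and contributions

**Related work** For fixed dimension and a fixed smooth noise density, adaptive estimation is classical [3]. Rank-based convex objectives go back to Jaeckel [11]. The work closest to ours is that of Feng et al. [8]. For fixed $d$ and a fixed, sufficiently regular density, they identify the convex loss of least asymptotic variance through an "antitonic" version of Fisher information, and they learn this loss from residuals. Their guarantee is a limit theorem for one density at a time.

A second line of work lets $d/n$ tend to a constant. The limiting error of a given loss then solves a pair of nonlinear equations [6, 7, 13]. Bean et al. [1] used these equations to derive the optimal loss for a *known log-concave* noise density. Bellec and Koriyama [2] estimate the error of a given robust loss and tune its scale. Celentano and Montanari [4] prove asymptotic limits for convex *penalties*, where permutation invariance also leads to monotone maps.

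Finite-sample results include those of Gupta et al. [9] on location estimation, in terms of the Fisher information of the Gaussian-smoothed noise. Compton and Schramm [5] study algorithms for adaptive and heteroskedastic regression, including data-driven $\ell_q$ fits. To our knowledge, no earlier method is known to match all convex objectives uniformly over all noise laws.

We borrow several ideas. Our information functional is that of [8], applied to smoothed noise as in [1, 9]. Applying Gordon's inequality [12] to both a primal and a dual problem underlies [13]. Learning a score by adding noise is denoising score matching [14]. The outer loop, which starts at OLS and keeps an update only if a check improves, follows [10].

**Our contributions** In the model above, with $d$ at least polylogarithmic in $n$, we give:

- An equation satisfied by all convex fits at once, and from it the best error that a convex objective can attain (Theorem 5).
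- An algorithm that, up to a geometrically decaying term, is as accurate as the best convex fit chosen in hindsight on a $1-O(\varepsilon)$ fraction of the data (Theorem 6 and Corollary 7).
- A characterization of when the scores of OLS, LAD and Huber regression are optimal, with examples where the gain over OLS and LAD is a power of $n/d$ (section 5).

## 3 Learning the objective from residuals

**The learning task** We observe independent pairs

$$y_i=\langle w^*,x_i\rangle+\xi_i,\qquad x_i\sim N(0,\Sigma),\quad \xi_i\sim\nu, \tag{1}$$

with $\xi_i$ independent of $x_i\in\mathbb R^d$. The positive definite matrix $\Sigma$ and the law $\nu$ are unknown. The training sample has size $n>d$, design matrix $X$ and response vector $y$. We measure performance by

$$\operatorname{err}(w):=\|\Sigma^{1/2}(w-w^*)\|,$$

whose square is the excess quadratic risk whenever $\nu$ has a variance.

**From objectives to scores** Write $z^\uparrow$ for the increasing rearrangement of a vector $z$, and $\mathcal C_n$ for the cone of non-decreasing vectors in $\mathbb R^n$.

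**Definition 1** (Convex fits). A vector $w$ with residuals $z=y-Xw$ is a *convex fit* with *score* $v$ if

$$v\ne0,\qquad X^Tv=0,\qquad \langle v,z\rangle=\langle v^\uparrow,z^\uparrow\rangle.$$

The set of convex fits is denoted by $\mathcal M$.

*Example 2* (What $\mathcal M$ contains). Let $\mathcal L:\mathbb R^n\to\mathbb R$ be convex and permutation invariant, and let $w$ minimize $\mathcal L(y-Xw)$. Call this *degenerate* if $z$ is a non-constant vector that minimizes $\mathcal L$ over all of $\mathbb R^n$, as when $\mathcal L\equiv0$.

Outside this case, $w\in\mathcal M$. Indeed, some $v\in\partial\mathcal L(z)$ has $X^Tv=0$, and the subgradient inequality gives $\langle v,z_\pi\rangle\le\langle v,z\rangle$ for every permutation $\pi$. If $v=0$, then $z$ is constant, and any non-zero vector of $\ker X^T$ is a score.

This covers $\sum_i\ell(z_i)$ for every convex $\ell$ with a unique minimizer, with or without a fitted intercept. OLS, LAD, Huber, quantile and $\ell_p$ regression are special cases. The objective may depend on the data, and even on $w^*$. ■

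For $a\in\mathcal C_n$, Jaeckel's rank objective is

$$D_a(z):=\langle a,z^\uparrow\rangle=\max_\pi\langle a_\pi,z\rangle .$$

A convex fit with score $v$ minimizes $D_{v^\uparrow}(y-Xw)$, because $v$ is a subgradient there. So it suffices to search over rank objectives. If $a\neq0$ has mean zero, then $D_a\ge0$, with equality only at constant vectors. In that case minimizers exist and are convex fits.

**Choosing the score** On fresh data, the residuals of a fit with error $r$ are distributed as $\xi+rG$, with $G\sim N(0,1)$. A good score is a monotone function of $\xi+rG$ that correlates well with $G$. We cannot observe $G$, but we can add a little Gaussian noise of our own and learn to predict that instead.

For $z,g\in\mathbb R^m$ and $s\ge0$, let $g_{[z,s]}$ list the entries of $g$ in increasing order of $z_i+sg_i$, breaking ties by increasing $g_i$. Let $\Pi$ be Euclidean projection onto $\mathcal C_m$, that is, isotonic regression.

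Fix $\varepsilon$ such that $1/\varepsilon$ is an integer dividing $n$. The algorithm uses a hold-out sample of $m=\varepsilon n$ further observations, whose residual vector at $w$ is written $z(w)$. We regard $a\in\mathcal C_m$ as a member of $\mathcal C_n$ by repeating each entry $1/\varepsilon$ times.

---

**Algorithm 1** Rank regression with a learned score

Set $w$ to the OLS fit $w_0$ on the training sample. Draw $g\sim N(0,I_m)$ and put $\tau=\varepsilon\sqrt{d/\log n}$. Repeat the following $T$ times, then return $w$.

1. Find the smallest $s\ge0$ with $\|\Pi g_{[z(w),s]}\|\ge\tau$. Let $b$ be this projection, scaled to unit length.
2. Round the entries of $b$ toward zero to the grid $\{0\}\cup\{\pm(1+\varepsilon)^l/m:l=0,1,\dots\}$, giving $\tilde b$. Subtract the mean of $\tilde b$ to get $a$.
3. Compute a minimizer $w(a)$ of $D_a(y-Xw')$ over $w'$, using a deterministic solver.
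4. If $D_a(z(w(a)))<D_a(z(w))$, set $w\leftarrow w(a)$. Otherwise return $w$.

If no $s$ exists in step 1, or if $a=0$ in step 2, return $w$.

---

**Computation** The ordering in step 1 changes at most $m^2$ times as $s$ grows, so that step takes polynomial time. Step 3 is a linear program, namely a weighted composite quantile regression [15] with $O(\varepsilon^{-1}\log n)$ levels. No bandwidth, noise scale or moment bound is needed.

## 4 Analysis of convergence

### 4.1 Preliminaries

Throughout, $C$ denotes an absolute constant whose value may change. For $r>0$, let $Z_r=\xi+rG$, with $\xi\sim\nu$ and $G\sim N(0,1)$ independent. Let $F_r$ and $f_r$ be its distribution function and density, and set $U_r=F_r(Z_r)$.

**Definition 3** (Efficacy and critical radius). For non-decreasing, non-zero $a\in L_2[0,1]$, define

$$e_r(a):=\frac{\mathbf E[a(U_r)G]}{\|a\|_{L_2}},\qquad e_r^*:=\sup_a e_r(a),\qquad r_\nu(\gamma):=\inf\{r>0:(e_r^*)^2\ge\gamma\}.$$

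Values at $r=0$ are limits from the right, and $\inf\emptyset=\infty$. A vector in $\mathcal C_n$ is identified with a step function on $n$ equal cells.

The quantity $(e_r^*/r)^2$ is the antitonic information [8] of $f_r$. For log-concave $\nu$ it equals the Fisher information of $f_r$, and $(e_r^*)^2=d/n$ becomes the equation of Bean et al. [1]. Smoothing gives the efficacy some regularity, whatever the law $\nu$.

**Lemma 4** (Regularity). *Let $0<r\le\rho$ and $n\ge3$.*

*(i) $0\le e_r(a)\le e_\rho(a)$, and $e_r^*\le e_\rho^*\le(\rho/r)e_r^*$.*

*(ii) If $a\in\mathcal C_n$ and $\rho\le(1+\eta)r$ with $\eta\le1$, then $e_r(a)\ge(1-3\eta\log n)\,e_\rho(a)-2/\sqrt n$.*

*(iii) $\max_{a\in\mathcal C_n}e_r(a)\ge e_r^*-C\sqrt{\log(n)/n}$.*

### 4.2 The limits of convex objectives

**Theorem 5** (One equation for all convex fits). *Assume (1), with any law $\nu$. Let $\varepsilon,\delta\in(0,1/2)$ and $n>d\ge C\varepsilon^{-4}\log^5(n/\delta)$. With probability at least $1-\delta$, both of the following hold.*

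*(a) Every convex fit $w$, with any score $v$, satisfies*
$$e_{\operatorname{err}(w)}(v^\uparrow)\ge(1-\varepsilon)\sqrt{d/n}.$$

*(b) For every non-zero $a\in\mathcal C_n$, every minimizer $w\ne w^*$ of $D_a(y-Xw)$ satisfies*
$$e_{\operatorname{err}(w)}(a)\le(1+\varepsilon)\sqrt{d/n}.$$

*On the same event,*

$$r_\nu\big((1-\varepsilon)^2d/n\big)\ \le\ \inf_{w\in\mathcal M}\operatorname{err}(w)\ \le\ r_\nu\big((1+2\varepsilon)^2d/n\big). \tag{2}$$

Taking $a=v^\uparrow$ in (b), every convex fit other than $w^*$ satisfies

$$\boxed{e_{\operatorname{err}(w)}(v^\uparrow)=(1\pm\varepsilon)\sqrt{d/n}}$$

This is the classical efficacy formula for rank estimators, with the noise smoothed at the scale of the fit's own error. The tolerance in (2) sits inside $r_\nu$ because that function can change abruptly, for example at the threshold of exact recovery.

### 4.3 Convergence of the algorithm

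**Theorem 6** (Attaining the critical radius). *Assume (1), with any law $\nu$. Let $1/\varepsilon\ge50$ be an integer dividing $n$, let $\delta\in(0,1/2)$, and suppose $n>d\ge C(\log(n/\delta)/\varepsilon)^8$. With probability at least $1-\delta$, for every $T$ the output $\widehat w$ of Algorithm 1 satisfies*

$$\operatorname{err}(\widehat w)\le\max\Big\{r_\nu\big((1+C\varepsilon)d/n\big),\ \Delta_T\Big\},\qquad \Delta_T:=\Big(1+\frac{\varepsilon}{\log n}\Big)^{-T}\operatorname{err}(w_0).$$

Together, the two theorems give a comparison in which the noise law does not appear.

**Corollary 7** (Oracle inequality). *In the setting of Theorem 6, let $\mathcal M'$ be the set of convex fits to the first $n'$ training observations, where $d<n'\le(1-C\varepsilon)n$. With probability at least $1-2\delta$,*

$$\operatorname{err}(\widehat w)\le\max\Big\{\inf_{w\in\mathcal M'}\operatorname{err}(w),\ \Delta_T\Big\}.$$

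*Remark 8* (Dimension). Theorem 5 needs some lower bound on $d$. If $d=1$, the partial sums of the inputs, ordered by the noise, take both signs with probability tending to one. A monotone vector is then orthogonal to $X$, so $w^*$ itself is a convex fit.

For small $d$, one can append independent artificial Gaussian features and discard their coefficients afterwards. Theorem 6 then applies with the enlarged dimension. We have not optimized the logarithmic powers. ■

## 5 Comparison with OLS and LAD

Suppose $\nu$ is fixed and $d/n\to\gamma\in(0,1)$. Put $\psi_\lambda(z)=\max(-\lambda,\min(z,\lambda))$. Whenever the limit equations of [6, 7, 13] apply, a positive limiting error $r$ of OLS, LAD or Huber regression satisfies

$$\frac{\mathbf E[\psi_\lambda(Z_r)G]}{\|\psi_\lambda(Z_r)\|_{L_2}}=\sqrt\gamma. \tag{3}$$

Here $\lambda=\infty$ for OLS, and $0<\lambda<\infty$ for the other two.

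**Proposition 9.** *Let $r>0$ and $\lambda\in(0,\infty]$, with $\psi_\lambda(Z_r)\in L_2$. The left side of (3) equals $e_r^*$ if and only if $\lambda=\infty$ and $\nu$ is a centred, possibly degenerate, Gaussian law.*

Outside that case, (3) gives $(e_r^*)^2>\gamma$. By continuity, $r_\nu((1+C\varepsilon)\gamma)<r$ for small $\varepsilon$. In this regime, therefore, Algorithm 1 run long enough strictly improves on OLS unless the noise is centred Gaussian. It strictly improves on LAD and on every Huber loss unless their limiting error is already zero.

The gain can exceed any constant factor.

*Example 10* (One-sided noise). Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Suppose $\xi\ge x_0$, and use the score $-I\{Z_r\le x_0\}$. Its covariance with $G$ is $\mathbf E\varphi((\xi-x_0)/r)$. Since $\varphi(t)\ge\sqrt{2/\pi}\,\Phi(-t)$ for $t\ge0$,

$$(e_r^*)^2\ge\tfrac2\pi\,\mathbf P\{Z_r\le x_0\}\ge\tfrac1{10}\,\mathbf P\{\xi\le x_0+r\}.$$

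For Pareto noise, one of the families in [10], this gives $r_\nu(\gamma)=O(\gamma)$. The squared error in Theorem 6 is then $O((d/n)^2)$ once $\Delta_T$ is negligible.

By contrast, OLS has conditional mean squared error $d\|\xi\|^2/(n(n-d-1))$, where $\xi$ now denotes the noise vector. The LAD score lies in $[-1,1]^n$ and has at least $n-d$ entries equal to $\pm1$. Theorem 5(a) and formula (5) below therefore bound the LAD error from below by

$$\frac{(1-\varepsilon)\sqrt{(d/n)(1-d/n)}}{2\|f\|_\infty},$$

where $f$ is the noise density. For $n\ge2d$, both methods have squared error of order at least $d/n$. ■

*Example 11* (An atom at an unknown location). If $\nu$ has mass $\alpha$ at a point $x_0$, the score $\operatorname{sign}(Z_r-x_0)$ gives $e_r^*\ge\alpha\sqrt{2/\pi}$ for all $r$. Under the assumptions of Theorem 6, the iterates converge geometrically to $w^*$ itself as soon as $(1+C\varepsilon)d/n\le2\alpha^2/\pi$. ■

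## 6 Concluding remarks

With Gaussian inputs, independent noise and at least polylogarithmic dimension, the best convex objective has an explicit error, and learning that objective costs a small fraction of the data for every noise law.

The results do not cover heavy-tailed inputs or noise that depends on the input, where the bias studied in [10] becomes an issue. The lower bound does not apply to non-convex objectives, including that of [10], or to aggregation methods. Our condition on $d$ is far from practical sizes, and we report no experiments. A natural next question is whether the two inequalities of Lemma 15, on which Theorem 5 rests, have analogues for non-Gaussian designs.

## A Helper results

For $u\in\mathbb R^n$, let $S_k(u)$ be the sum of its last $k$ entries, and define

$$|u|_*:=\sup\{|\langle a,u\rangle|:a\in\mathcal C_n,\ \|a\|\le1\}.$$

**Lemma 12.** *Suppose that for every $k$, the sums of the first $k$ and of the last $k$ entries of $u$ are at most $A\sqrt k+B$ in absolute value. Then $|u|_*\le2A\sqrt{1+\log n}+2B$.*

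*Proof.* Let $a\in\mathcal C_n$ with $\|a\|\le1$. List the entries of its positive part $a_+$ as $b_1\ge\dots\ge b_n\ge b_{n+1}=0$. Summation by parts gives

$$|\langle a_+,u\rangle|\le\sum_k(b_k-b_{k+1})(A\sqrt k+B)\le A\sum_k\frac{b_k}{\sqrt k}+Bb_1.$$

Apply Cauchy–Schwarz, and treat the negative part in the same way. □

We also use Bernstein's inequality, Gaussian concentration for Lipschitz functions, and the following facts.

**Gordon's inequality** [12]. Let $X\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^d$ have independent $N(0,1)$ entries. Let $u_{ij}\in\mathbb R^d$ and $v_{ij}\in\mathbb R^n$ be unit vectors such that, for each $i$, one of the two does not depend on $j$. For any constants $c_{ij}$,

$$\mathbf E\min_i\max_j\big[\langle v_{ij},Xu_{ij}\rangle+c_{ij}\big]\ge\mathbf E\min_i\max_j\big[\langle v_{ij},g\rangle+\langle u_{ij},g'\rangle+c_{ij}\big]. \tag{4}$$

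To check Gordon's hypotheses, add one independent $N(0,1)$ variable to the left process. The covariances then differ by $(1-\langle u,u'\rangle)(1-\langle v,v'\rangle)\ge0$, which vanishes for pairs with the same $i$. Compact index sets follow by approximation.

**Isotonic regression.** We have $\|\Pi u\|=\max\{\langle a,u\rangle:a\in\mathcal C_m,\|a\|\le1\}$. On each of its level sets, $\Pi u$ equals the average of $u$.

**Nested events.** If events indexed by an interval are nested and each has probability at least $1-\beta$, then so does their intersection.

## B Proofs of results in the main text

After a linear change of variables, we may take $\Sigma=I$. The residuals at $w$ are then $\xi+Xh$, where $h=w^*-w$ and $\|h\|=\operatorname{err}(w)$. Write $L=\log(n/\delta)$.

For $u\in(0,1)$, define

$$J_r(u):=\mathbf E[G\,I\{U_r>u\}]=rf_r(F_r^{-1}(u)),\qquad\text{so that}\qquad \mathbf E[a(U_r)G]=\int J_r\,da. \tag{5}$$

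The last identity follows from Fubini's theorem and $\mathbf EG=0$. Set $J_r(0)=J_r(1)=0$, and define $p_r\in\mathbb R^n$ by $S_k(p_r)=nJ_r(1-k/n)$. Its entries sum to zero, and

$$\langle a,p_r\rangle=\sqrt n\,\|a\|\,e_r(a),\qquad a\in\mathcal C_n.$$

*Proof of Lemma 4.* Fix $u$, and put $x=F_r^{-1}(u)$ and $t=(x-\xi)/r$. Then $\mathbf E\Phi(t)=u$ and $J_r=\mathbf E\varphi(t)$. Let $\widetilde{\mathbf E}$ be expectation with weight $\varphi(t)/J_r$. Differentiating these two identities in $r$ gives

$$\partial_rx=\widetilde{\mathbf E}t,\qquad r\,\partial_r\log J_r=\widetilde{\mathbf E}t^2-(\widetilde{\mathbf E}t)^2.$$

By Jensen's inequality, $\widetilde{\mathbf E}t^2\le2\log\widetilde{\mathbf E}e^{t^2/2}\le2\log(1/J_r)$. So both $J_r$ and $r^2\log(1/J_r)$ are non-decreasing in $r$, which gives

$$J_\rho^{(\rho/r)^2}\le J_r\le J_\rho. \tag{6}$$

(i) Monotonicity follows from (5) and (6). For the last inequality, write $Z_\rho=Z_r+sG'=\xi+\rho G''$, where $s^2=\rho^2-r^2$ and $G'$ is an independent standard normal. Given a non-decreasing $\psi$, put $\bar\psi(z)=\mathbf E\psi(z+sG')$. This function is non-decreasing, $\|\bar\psi(Z_r)\|_{L_2}\le\|\psi(Z_\rho)\|_{L_2}$, and

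$$\mathbf E[\bar\psi(Z_r)G]=(r/\rho)\,\mathbf E[\psi(Z_\rho)G''].$$

(ii) Where $J_\rho\ge1/n$, (6) gives $J_r\ge n^{-3\eta}J_\rho$. Hence $J_r\ge(1-3\eta\log n)J_\rho-1/n$ everywhere. A step function in $\mathcal C_n$ of unit $L_2$ norm has total variation at most $2\sqrt n$. Now use (5).

(iii) Let $a$ be non-decreasing with unit $L_2$ norm, and let $\bar a$ be its cellwise average, so that $\|\bar a\|_{L_2}\le1$. On an event of probability $1/n$, the integral of $G^2$ is at most $C\log(n)/n$, and that of $|G|$ is at most $C\sqrt{\log n}/n$.

By Cauchy–Schwarz, the two end cells contribute at most $C\sqrt{\log(n)/n}$ to $|\mathbf E[(a-\bar a)(U_r)G]|$. The other cells contribute the same order, since the oscillations of $a$ over them sum to at most $2\sqrt n$. □

The next lemma connects the sample to the population.

**Lemma 13.** *Let $\xi\sim\nu^n$ and $g\sim N(0,I_n)$ be independent, with $n\ge3$. With probability at least $1-\delta$,*

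$$\sup_{r>0}|g_{[\xi,r]}-p_r|_*\le CL^{3/2}.$$

*Proof.* Fix $r$ and $k$, and let $A=\{i:F_r(\xi_i+rg_i)>1-k/n\}$. Apply Bernstein's inequality, truncating the $g_i$ at $\sqrt{20L}$. Outside an event of probability $6ne^{-10L}$, no $g_i$ is truncated and

$$\big||A|-k\big|\le C(\sqrt{kL}+L),\qquad \Big|\sum_{i\in A}g_i-S_k(p_r)\Big|\le C\sqrt L(\sqrt{kL}+L).$$

The set $A$ and the indices of the $k$ largest values of $\xi_i+rg_i$ are nested. Therefore

$$|S_k(g_{[\xi,r]})-S_k(p_r)|\le C(L\sqrt k+L^{3/2}). \tag{7}$$

We now make this uniform in $r$. The quantity $S_k(g_{[\xi,r]})$ is the right derivative of the convex function $r\mapsto S_k((\xi+rg)^\uparrow)$, so it is non-decreasing. Also $S_k(p_r)$ is continuous and non-decreasing, with values in $[0,n]$.

Split $(0,\infty)$ into at most $n$ intervals on which $S_k(p_r)$ varies by at most 1. On each interval, replace it by a constant and enlarge $C$. Each one-sided version of (7) then defines nested events. A union bound over intervals and over $k$ gives (7) for all $r$ and $k$. Sums of the first $k$ entries are symmetric, and Lemma 12 finishes the proof. □

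For the next two lemmas, fix $\xi\in\mathbb R^n$ and let

$$q(r):=\mathbf E\,(\xi+rg)^\uparrow,\qquad g\sim N(0,I_n).$$

For $r>0$, ties have probability zero, so $q'(r)=\mathbf E\,g_{[\xi,r]}$. For $a\in\mathcal C_n$, the function $\langle a,q(r)\rangle=\mathbf ED_a(\xi+rg)$ is convex in $r$.

**Lemma 14.** *For $r>0$, we have $q(r)-rq'(r)\in\mathcal C_n$ and $\mathbf E|(\xi+rg)^\uparrow-q(r)|_*\le Cr\log n$.*

*Proof.* Let $\pi$ sort $z=\xi+rg$. The $i$th entry of $q(r)-rq'(r)$ is $\mathbf E\xi_{\pi(i)}$. Given $z^\uparrow$, the probability of $\pi$ is proportional to $\exp(\sum_i\xi_{\pi(i)}z_i^\uparrow/r^2)$.

Pair each permutation with the one obtained by swapping positions $i$ and $i+1$. The member of the pair with $\xi_{\pi(i)}\le\xi_{\pi(i+1)}$ is at least as likely as the other. Hence $\mathbf E\xi_{\pi(i)}\le\mathbf E\xi_{\pi(i+1)}$.

For the second claim, the sum of the $k$ largest or $k$ smallest entries of $z$ is $r\sqrt k$-Lipschitz in $g$. By Gaussian concentration, Lemma 12 applies with $B=0$ and a random $A$ of mean at most $Cr\sqrt{\log n}$. □

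**Lemma 15.** *With probability at least $1-\delta$ over $X$, the following hold with $\kappa=CL$. For all $h\in\mathbb R^d$ and $a\in\mathcal C_n$,*

$$D_a(\xi+Xh)\ge\langle a,q(\|h\|)\rangle-\|h\|(\sqrt d+\kappa)\|a\|. \tag{8}$$

*For all $r>0$ and $v\in\ker X^T$,*

$$\langle v,\xi\rangle\le\langle v^\uparrow,q(r)\rangle-r(\sqrt d-\kappa)\|v\|. \tag{9}$$

*Proof.* First fix $r>0$. All of $u,a,v$ below are unit vectors, with $a\in\mathcal C_n$.

Apply (4) with $i=(u,a)$, $j=\pi$, $v_{ij}=a_\pi$ and $c_{ij}=(\langle a_\pi,\xi\rangle-\langle a,q(r)\rangle)/r$. By Lemma 14,

$$\mathbf E\min_{u,a}\frac{D_a(\xi+rXu)-\langle a,q(r)\rangle}{r}\ge-\sqrt d-C\log n.$$

Next apply (4) with $i=v$, $j=u$ and $c_v=(\langle v^\uparrow,q(r)\rangle-\langle v,\xi\rangle)/r$. Since $\langle v,\xi-rg\rangle\le\langle v^\uparrow,(\xi-rg)^\uparrow\rangle$ and $\mathbf E\|g'\|\ge\sqrt d-1$,

$$\mathbf E\min_v\big[\|X^Tv\|+c_v\big]\ge\sqrt d-C\log n.$$

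Both minima are 1-Lipschitz in $X$. So (8) on the sphere $\|h\|=r$, and (9) at this $r$, each hold with probability at least $1-\delta/(2n^2)$.

To treat all radii, put $\bar p(r)=(q(r)-\xi^\uparrow)/r$. The two inequalities read

$$\frac{D_a(\xi+rXu)-D_a(\xi)}r\ge\langle a,\bar p(r)\rangle-\sqrt d-\kappa,$$

$$\frac{\langle v^\uparrow,\xi^\uparrow\rangle-\langle v,\xi\rangle}r\ge\sqrt d-\kappa-\langle v^\uparrow,\bar p(r)\rangle.$$

The first left side is non-decreasing in $r$, and the second is non-increasing. Each $S_k(\bar p(r))$ is continuous and non-decreasing with values in $[0,n]$, and $S_n(\bar p(r))=0$.

Split $(0,\infty)$ into at most $n^2$ intervals on which $\sum_kS_k(\bar p(r))$ varies by at most 1. By Lemma 12, $\bar p$ varies by at most 2 in $|\cdot|_*$ on each interval. Freezing $\bar p$ there makes both families of events nested, at the cost of adding a constant to $\kappa$. A union bound completes the proof. □

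*Proof of Theorem 5.* Let $W$ be the supremum in Lemma 13. That lemma holds at every confidence level, so $(\mathbf EW^L)^{1/L}\le CL^{3/2}$. Moreover $\sup_r|q'(r)-p_r|_*\le\mathbf E[W\mid\xi]$. Use Jensen's and Markov's inequalities, and apply Lemma 15 conditionally on $\xi$ at level $\delta/2$. With probability at least $1-\delta$, we obtain (8), (9) and

$$\sup_{r>0}|q'(r)-p_r|_*\le\kappa,\qquad\text{now with }\kappa=CL^{3/2}. \tag{10}$$

The rest is deterministic. Let $z$ be the residual vector of $w$, and put $R=\operatorname{err}(w)$ and $\eta=\varepsilon/(12\log n)$. The assumption on $d$ gives $4\kappa/\eta+2\le\varepsilon\sqrt d/4$.

(a) Normalize $\|v\|=1$ and put $a=v^\uparrow$. Then $D_a(z)=\langle v,z\rangle=\langle v,\xi\rangle$. By (8) and (9), for every $r>R$,

$$\langle a,q(R)\rangle-R(\sqrt d+\kappa)\le\langle a,q(r)\rangle-r(\sqrt d-\kappa).$$

Convexity bounds $\langle a,q(r)-q(R)\rangle$ by $(r-R)\langle a,q'(r)\rangle$. With (10), this yields

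$$\sqrt n\,e_r(a)\ge\sqrt d-\frac{2r\kappa}{r-R}.$$

If $R=0$, let $r\downarrow0$. Otherwise take $r=(1+\eta)R$ and apply Lemma 4(ii).

(b) Normalize $\|a\|=1$. By optimality, some $v$ in the convex hull of the permutations of $a$ satisfies $X^Tv=0$ and $\langle v,z\rangle=D_a(z)$. In particular $\|v\|\le1$, and

$$\langle v^\uparrow,b\rangle\le\langle a,b\rangle\quad\text{for all }b\in\mathcal C_n. \tag{11}$$

For $0<r<R$, consider the mixed score

$$c=\frac rR\,v^\uparrow+\Big(1-\frac rR\Big)a\in\mathcal C_n.$$

By (11), $D_c(z)\le D_a(z)=\langle v,\xi\rangle$. Apply (8) to $c$ and (9) to $v$. Since $R\|c\|\le r\|v\|+R-r$, we get

$$\langle c,q(R)\rangle-\langle v^\uparrow,q(r)\rangle\le(R-r)(\sqrt d+\kappa)+2r\kappa.$$

On the other hand, $\mu=q(r)-rq'(r)$ lies in $\mathcal C_n$ by Lemma 14. Convexity and then (11) give

$$\langle c,q(R)\rangle\ge\langle c,\mu\rangle+R\langle c,q'(r)\rangle\ge\langle v^\uparrow,q(r)\rangle+(R-r)\langle a,q'(r)\rangle.$$

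Combining the last two displays with (10),

$$\sqrt n\,e_r(a)\le\sqrt d+\frac{2R\kappa}{R-r}.$$

Take $r=R/(1+\eta)$. Lemma 4(ii) gives

$$\sqrt n\,e_R(a)\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\sqrt d\le(1+\varepsilon)\sqrt d.$$

The lower bound in (2) follows from (a). For the upper bound, take any $r>r_\nu((1+2\varepsilon)^2d/n)$. Lemma 4(iii) provides $a\in\mathcal C_n$ with $e_r(a)>(1+\varepsilon)\sqrt{d/n}$. Centring $a$ does not decrease its efficacy. A minimizer of the resulting objective is a convex fit, and by (b) and Lemma 4(i) its error is at most $r$. □

*Proof of Theorem 6.* Put $\theta=\sqrt{d/n}$ and now $\eta=\varepsilon/\log n$, so that $\tau=\sqrt{\eta m}\,\theta$. In this proof, $p_r$ and $|\cdot|_*$ refer to dimension $m$.

*The good event.* A rounded score is a non-decreasing vector on a grid of at most $C\varepsilon^{-1}\log n$ levels. There are at most $\exp(C\varepsilon^{-1}\log^2n)$ such vectors. So all iterates and proposals lie in a set $\mathcal W$ of convex fits of this size, determined by the training sample alone.

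Condition on that sample. Fix $w\in\mathcal W$ and put $r=\operatorname{err}(w)$. Then $z(w)=\xi'+rg'$, where $\xi'$ is the hold-out noise and $g'$ is an independent standard Gaussian vector. We apply Lemma 13 twice, with a union bound over $\mathcal W$.

First apply it to $(z(w),g)$, with the law of $Z_r$ in place of $\nu$. With $\rho=\sqrt{r^2+s^2}$, the corresponding population vector is $(s/\rho)p_\rho$, by Gaussian conditioning. Thus

$$\big|g_{[z(w),s]}-(s/\rho)p_\rho\big|_*\le\kappa'\quad\text{for all }s>0. \tag{12}$$

Second, apply it to $(\xi',g')$ and integrate the derivative of $s\mapsto D_a(\xi'+sg')$. For all unit $a\in\mathcal C_m$,

$$\Big|D_a(z(w))-D_a(\xi')-\sqrt m\int_0^re_s(a)\,ds\Big|\le r\kappa'. \tag{13}$$

With probability at least $1-\delta/2$, both hold for every $w\in\mathcal W$, with $\kappa'=C(L^2/\varepsilon)^{3/2}$. The assumption on $d$ gives

$$\kappa'\le\varepsilon\eta\sqrt m\,\theta\le\varepsilon\tau.$$

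Intersect this event with that of Theorem 5 at level $\delta/2$. Consider an iteration starting at $w$ with error $r$. By Theorem 5(a), $e_r^*\ge(1-\varepsilon)\theta$.

*The learned score remains good at a smaller radius.* Put $N(s)=\|\Pi g_{[z(w),s]}\|$. By (12) and Lemma 4(iii),

$$\big|N(s)-(s/\rho)\sqrt m\,e_\rho^*\big|\le2\kappa'. \tag{14}$$

So $N(s)\ge\tau$ whenever $s/\rho\ge2\sqrt\eta$. The ordering is piecewise constant and right-continuous in $s$. Hence the value $s_0$ in step 1 exists, and $\sqrt{r^2+s_0^2}\le(1+3\eta)r$. In particular, $s_0=0$ if $r=0$.

Take $s>s_0$ close enough to $s_0$ that the ordering is unchanged. Rounding gives $\|\tilde b\|\le1$ and $\|\tilde b-b\|\le\varepsilon+m^{-1/2}\le2\varepsilon$. Since $\tilde b$ is constant on the level sets of $b$,

$$\langle\tilde b,g_{[z(w),s]}\rangle=N(s)\langle\tilde b,b\rangle\ge(1-2\varepsilon)N(s).$$

By (12) and (14),

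$$(s/\rho)\langle\tilde b,p_\rho\rangle\ge(1-3\varepsilon)N(s),\qquad (s/\rho)\sqrt m\,e_\rho^*\le(1+2\varepsilon)N(s).$$

Centring preserves the inner product with $p_\rho$ and does not increase the norm. So $a\ne0$ and $e_\rho(a)\ge(1-5\varepsilon)e_r^*$.

Let $s\downarrow s_0$ and put $r_-=r/(1+\eta)$. If $r>0$, apply Lemma 4(ii) to the radii $r_-$ and $(1+3\eta)r$, whose ratio is at most $1+5\eta$. If $r=0$, no change of radius is needed. In both cases, since $2/\sqrt n\le\varepsilon e_r^*$,

$$e_{r_-}(a)\ge(1-21\varepsilon)e_r^*\ge\theta/2. \tag{15}$$

From here on, scale $a$ to unit length and put $R=\operatorname{err}(w(a))$.

*A step cannot do much harm.* If $R>(1+\eta)r$, then (13) and (15) give

$$D_a(z(w(a)))-D_a(z(w))\ge\tfrac12\sqrt m\,\theta(R-r)-2R\kappa'\ge R\eta\sqrt m\,\theta\big(\tfrac14-2\varepsilon\big)>0.$$

Such a proposal is rejected.

*Above the critical radius, a step makes progress.* Let $r_c=r_\nu((1+50\varepsilon)^2d/n)$ and suppose $r>r_c$. By (15),

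$$e_{r_-}(a)\ge(1-21\varepsilon)(1+50\varepsilon)\theta>(1+\varepsilon)\theta.$$

Theorem 5(b) and monotonicity force $R\le r_-$. Then (13) gives

$$D_a(z(w))-D_a(z(w(a)))\ge\tfrac12\sqrt m\,\theta(r-r_-)-2r\kappa'>0,$$

so the proposal is accepted.

*Conclusion.* The algorithm stops early only at an error of at most $r_c$. By induction,

$$\operatorname{err}(\widehat w)\le\max\{(1+\eta)r_c,\ \Delta_T\}.$$

Lemma 4(i) implies $(1+\eta)r_\nu(\gamma)\le r_\nu((1+\eta)^2\gamma)$, which gives the stated bound. □

*Proof of Corollary 7.* Theorem 5, applied to the first $n'$ observations, gives $\inf_{w\in\mathcal M'}\operatorname{err}(w)\ge r_\nu((1-\varepsilon)^2d/n')$. If the constant in the condition on $n'$ is large enough, this is at least the critical radius in Theorem 6. □

*Proof of Proposition 9.* Suppose $\psi_\lambda$ attains $e_r^*$. Adding a small multiple, of either sign, of a smooth function compactly supported in $(-\lambda,\lambda)$ preserves monotonicity. The first-order condition therefore gives $\mathbf E[G\mid Z_r=z]=cz$ on $(-\lambda,\lambda)$, for some $c>0$.

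This conditional expectation equals $-rf_r'(z)/f_r(z)$, which is real-analytic, so the identity holds on all of $\mathbb R$. Thus $Z_r$ is centred Gaussian. Comparing characteristic functions shows that $\xi$ is too.

For centred Gaussian $\xi$, we have $\mathbf E[\psi(Z_r)G]=c\,\mathbf E[\psi(Z_r)Z_r]$. By Cauchy–Schwarz, the maximizing scores are exactly the positive multiples of the identity. This forces $\lambda=\infty$ and also proves the converse. □
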